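# A Fundamental Theorem of Fair Learning without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair-PAC (FPAC) learner approximately minimizes *malfare*, a weighted $p$-power mean of the risks of $g$ groups. Cousins (2021) showed that FPAC and PAC learnability coincide for losses under which realizable learnability implies uniform convergence, and asked what happens otherwise. We characterize FPAC-learnability for every bounded loss. A class is FPAC-learnable if and only if it is realizably PAC-learnable, from a single distribution, when each example carries a tolerance and only loss above that tolerance is counted. This condition is strictly stronger than agnostic PAC-learnability, which answers Cousins's question in the negative.

We also show that, for each finite $p$, every FPAC-learnable class can be learned from a number of samples that does not depend on $g$. Finally, we determine the optimal dependence on $g$. For fixed $p$, the factor $g$ in Cousins's bound can be replaced by $1$ when $p\le2$, and by $\min\{g,\varepsilon^{-p}\}^{1-2/p}$ when $p>2$. This is tight up to constants for large finite classes, and up to one logarithm for VC classes.

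## 1 Introduction

A model shared by several groups can have small average error and still serve some of them badly. Cousins (2021) addresses this by minimizing *malfare*, an aggregate of per-group risks which, under natural axioms, must be a weighted power mean with exponent $p\ge1$. A class is *FPAC-learnable* if every such objective can be approximately minimized from boundedly many samples.

The central learnability result of that work is the *fundamental theorem of fair statistical learning*. It assumes a loss for which realizable PAC-learnability implies uniform convergence, and concludes that FPAC-learnability is equivalent to both. The learner minimizes empirical malfare on $g\cdot m_{\mathrm{UC}}(\varepsilon/2,\delta/g)$ samples, where $m_{\mathrm{UC}}$ is the sample complexity of uniform convergence.

This theorem has two limitations. First, its assumption fails for basic learning problems, including stochastic convex optimization (Shalev-Shwartz et al., 2010) and classification with infinitely many labels (Daniely et al., 2015). Second, it pays for a full training sample from every group, which is prohibitive when groups are numerous.

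We remove both limitations. Our main finding is that the ability to balance risk among *groups* is equivalent to the ability to compete with any fixed hypothesis on almost every *individual* example. This holds even if the given fair learner needs vastly more samples than there are groups, in which case one cannot simply make each example its own group.

### 1.1 Related Work

Later work on FPAC learning treats welfare objectives (Cousins, 2023) and sharpens per-group bounds by localization (Cousins et al., 2024). These results rest on uniform convergence within each group, as do the analogous results for multi-objective learning (Súkeník and Lampert, 2022) and constrained learning (Chamon and Ribeiro, 2020).

The egalitarian case $p=\infty$ is known as *multi-distribution learning* (Haghtalab et al., 2022). If randomized predictors are allowed, then $\tilde O((d+g)/\varepsilon^2)$ samples suffice at VC dimension $d$ (Zhang et al., 2024; see also Peng, 2024). FPAC learning requires a single member of the class. For such learners, Zhang et al. prove a lower bound of $\Omega(dg/\varepsilon^2)$, for classes of log-cardinality $d\ge2\log(8g)$. The factor $g$ is thus necessary at $p=\infty$, whereas $p=1$ is ordinary risk minimization on a mixture. To our knowledge, the optimal rate was not known for any $p$ in between. Larsen et al. (2024) show that deterministic multi-distribution learning can be computationally hard even when risk minimization is easy. We consider only statistical questions.

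The closest precedent for our characterization is the work of Hopkins et al. (2024), who reduce agnostic to realizable learning through *non-uniform covers*; see also David et al. (2016). Our dominating lists are a one-sided version of these covers, and we borrow their device of running a learner on all labelings or all subsamples. Our new step is to construct such lists from a learner that controls only *group averages*. Other borrowed techniques are credited where they are used.

### 1.2 Contributions

1. We characterize FPAC-learnability for all bounded losses, with no uniform convergence assumption (Theorem 3.1). The same theorem shows that, for finite $p$, sample complexity can always be made independent of $g$.
2. We settle whether PAC-learnability implies FPAC-learnability. It does for binary-valued losses and for convex problems (Corollary 3.6). It does not in general, and there is a strict hierarchy in the number of groups (Theorem 3.7).
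3. We give matching upper and lower bounds on how sample complexity depends on $g$, for every finite $p$ (Theorem 4.1).

The proof of Theorem 4.1 is in the appendix.

## 2 Fair Learnability and Pointwise Guarantees

Throughout, $\mathcal H$ is a nonempty hypothesis class and $\ell(y,\hat y)\in[0,1]$ is a loss. We identify $h\in\mathcal H$ with the function $f(z)=\ell(y,h(x))$ of $z=(x,y)$, and write $\mathcal F$ for the set of these functions. Risk is $R(f;\mathcal D)=\mathbb E_{\mathcal D}f$, and $a_+=\max\{a,0\}$. As usual, we assume that the events and infima below are measurable.

Given group distributions $\mathcal D_{1:g}$ and a positive probability vector $w$, the malfare of $f$ is

$$M_p(f)=\Big(\sum_{i=1}^g w_i\,R(f;\mathcal D_i)^p\Big)^{1/p},\qquad M_\infty(f)=\max_i R(f;\mathcal D_i).$$

This is a monotone norm of the risk vector, and it lies between the $w$-weighted mean and the maximum.

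Learners know $p,g,w,\varepsilon,\delta$. They may be randomized, may choose adaptively which group to sample, and always output a member of $\mathcal F$. Sample complexity counts samples from all groups together.

**Definition 2.1 (FPAC-Learnability).** A learner *$\varepsilon$-$\delta$ minimizes malfare* if, for all $\mathcal D_{1:g}$, its output $\hat f$ obeys $M_p(\hat f)\le\inf_{f\in\mathcal F}M_p(f)+\varepsilon$ with probability at least $1-\delta$.

- $(\mathcal H,\ell)$ is *FPAC-learnable* if this is possible for all $p\in[1,\infty]$ and all $g,w,\varepsilon,\delta$, with sample complexity depending only on $(\varepsilon,\delta,g)$.
- It is *weakly FPAC-learnable* if this is possible for all finite $p\ge1$ and all $g,w,\varepsilon,\delta$, with sample complexity depending arbitrarily on $(\varepsilon,\delta,p,g,w)$.

Theorem 3.1 shows that including $p=\infty$ in the first definition makes no difference. Taking $g=1$ gives agnostic PAC learning. Realizable PAC learning further assumes that some hypothesis has zero risk.

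**Definition 2.2 (Tolerance Loss).** The *tolerance loss* has labels $(y,v)$, with $v\in[0,1]$, and is defined by

$$\ell^+((y,v),\hat y)=(\ell(y,\hat y)-v)_+.$$

A distribution is thus realizable for $\ell^+$ when some $f\in\mathcal F$ obeys $f(z)\le v$ almost surely.

**Definition 2.3 (Dominating Lists).** A *list algorithm* maps a fixed number of i.i.d. samples from $\mathcal D$ to a nonempty list of boundedly many members of $\mathcal F$. Neither bound depends on $\mathcal D$. We say $(\mathcal H,\ell)$ *admits dominating lists* if, for all $\gamma,\delta\in(0,1)$, some list algorithm has the following property. For every $\mathcal D$ and every fixed $f^*\in\mathcal F$, with probability at least $1-\delta$, the list contains an $f$ with

$$\mathbb E_{\mathcal D}(f-f^*)_+\le\gamma.$$

Agnostic PAC learning controls only $\mathbb E(f-f^*)$, where gains on some examples can offset harm on others. The positive part forbids this cancellation.

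## 3 Characterizing Fair Statistical Learnability for Bounded Losses

### 3.1 An Unconditional Fundamental Theorem

**Theorem 3.1 (Fundamental Theorem of Fair Learning for Bounded Losses).** Suppose $\ell$ takes values in $[0,1]$. For any class $\mathcal H$, the following are equivalent.

1. $(\mathcal H,\ell^+)$ is realizable-PAC-learnable.
2. $(\mathcal H,\ell^+)$ is agnostic-PAC-learnable.
3. $(\mathcal H,\ell)$ admits dominating lists.
4. $(\mathcal H,\ell)$ is FPAC-learnable.
5. For every finite $p\ge1$, malfare can be $\varepsilon$-$\delta$ minimized with sample complexity depending only on $(\varepsilon,\delta,p)$, and not on $g$ or $w$.
6. $(\mathcal H,\ell)$ is weakly FPAC-learnable.

For a sequence of hypothesis classes, the theorem applies term by term.

*Proof.* The implications $2\Rightarrow1$, $4\Rightarrow6$ and $5\Rightarrow6$ are immediate. The main step, $6\Rightarrow3$, is shown in Section 3.2. We prove the remaining implications here, splitting the failure probability between stages as needed.

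$1\Rightarrow3$. Let $N=\lceil2/\gamma\rceil$. Draw enough examples for the realizable learner at accuracy $\gamma/2$. List its outputs, using a common random seed, under every assignment of tolerances from $\{0,1/N,\dots,1\}$ to these examples. One assignment is $v(z)=\lceil Nf^*(z)\rceil/N$, which gives an i.i.d. sample from a realizable distribution. With probability at least $1-\delta$, the corresponding output obeys

$$\mathbb E(f-f^*)_+\le\mathbb E(f-v)_++1/N\le\gamma.$$

In the next three implications, fix an $f^*$ that is $\varepsilon/3$-optimal for the objective in question.

$3\Rightarrow2$. Build a list from the marginal distribution of $z$, with $\gamma=\varepsilon/3$. Since $(f-v)_+\le(f^*-v)_++(f-f^*)_+$, the list has a $2\varepsilon/3$-optimal member. By Hoeffding's inequality, minimizing empirical risk over the list on a large enough fresh sample loses at most a further $\varepsilon/3$.

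$3\Rightarrow4$. Build a list from the uniform mixture of the groups, with $\gamma=\varepsilon/(3g)$. Some member obeys $R(f;\mathcal D_i)\le R(f^*;\mathcal D_i)+\varepsilon/3$ for all $i$. Estimate every group risk of every member to within $\varepsilon/6$, and minimize the estimated malfare. The sample size does not depend on $p$ or $w$.

$3\Rightarrow5$. Build a list from $\sum_iw_i\mathcal D_i$, with $\gamma=(\varepsilon/3)^p$. For the dominating member $f$, let $\Delta_i=\mathbb E_{\mathcal D_i}(f-f^*)_+\in[0,1]$. By Minkowski's inequality,

$$M_p(f)-M_p(f^*)\le\Big(\sum_iw_i\Delta_i^p\Big)^{1/p}\le\Big(\sum_iw_i\Delta_i\Big)^{1/p}\le\varepsilon/3.$$

Now apply the finite-class bound of Theorem 4.1 to the list, at accuracy at most $\varepsilon/3$. That bound is at most a function of $\varepsilon,\delta,p$ and the list size, and its proof does not use the present theorem. ∎

### 3.2 From Group Averages to Pointwise Domination

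Throughout this subsection, assume that $(\mathcal H,\ell)$ is weakly FPAC-learnable.

We will repeatedly learn a hypothesis that competes with $f^*$ on average over each cell of a partition, and then refine the partition by that hypothesis's loss. The obstacle is that every new hypothesis might oscillate within the current cells. We show that a long run of oscillating hypotheses forces the existence of a strictly better one, which can happen only boundedly often.

Our first lemma is a finite-$p$ form of the standard Chebyshev scalarization (see Súkeník and Lampert, 2022).

**Lemma 3.2 (Meeting Risk Targets).** Suppose $g\ge1$, $t\in[0,1]^g$ and $\eta,\delta\in(0,1)$. Some algorithm with bounded sample size has the following property. Whenever some $f\in\mathcal F$ obeys $R(f;\mathcal D_i)\le t_i$ for all $i$, then with probability at least $1-\delta$ its output obeys $R(\hat f;\mathcal D_i)\le t_i+\eta$ for all $i$.

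*Proof.* Let $\beta=\eta/7$ and $s_i=t_i+\beta\in[\beta,2]$. Choose a finite $p\ge1$ with $g^{1/p}\le1+\beta$. Let $\lambda=(g^{-1}\sum_is_i^{-p})^{-1/p}\ge\beta$ and $w_i=\lambda^ps_i^{-p}/g$. Then

$$M_p(f)=\lambda\Big(\frac1g\sum_i\big(R(f;\mathcal D_i)/s_i\big)^p\Big)^{1/p},$$

so the optimal malfare is at most $\lambda$. Learning to accuracy $\beta^2$ gives $M_p(\hat f)\le\lambda(1+\beta)$. Hence $R(\hat f;\mathcal D_i)\le s_i(1+\beta)^2\le t_i+7\beta$. ∎

We call these *target algorithms*. Fix $\eta$, $\delta$, a bound $G$ on the number of groups, and a finite grid for the $t_i$. Only finitely many target algorithms are then involved. We may therefore assume that each is given, in advance, the same number $m$ of samples from each of its groups.

For a finite partition $\mathcal P$ of the example space, $\mathbb E[\,\cdot\mid\mathcal P]$ denotes averaging under $\mathcal D$ over each cell. Cells of mass zero are ignored.

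**Lemma 3.3 (Cellwise Domination).** Suppose $G\ge1$ and $\eta,\delta\in(0,1)$. Some list algorithm has the following property. For every $\mathcal D$, every partition $\mathcal P$ with at most $G$ cells, and every $f^\circ\in\mathcal F$, with probability at least $1-\delta$ the list contains an $f$ with

$$\mathbb E\big(\mathbb E[f-f^\circ\mid\mathcal P]\big)_+\le\eta.$$

The algorithm is told neither $\mathcal P$ nor $f^\circ$.

*Proof.* Let $N=\lceil3/\eta\rceil$. Take the target algorithms with accuracy $\eta/3$ and failure probability $\delta/2$, for all $g\le G$ and $t\in\{0,1/N,\dots,1\}^g$. Call a cell *heavy* if its mass is at least $\eta/(3G)$. Choose $n$, depending only on $G,\eta,\delta,m$, so that with probability at least $1-\delta/2$ every heavy cell receives at least $m$ of $n$ samples. List the output of every target algorithm on every $g\times m$ array of sample points, using a common random seed.

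Condition on the cell membership of each sample, and suppose every heavy cell receives at least $m$ points. The first $m$ points in each heavy cell $C$ are then independent draws from $\mathcal D(\cdot\mid C)$. Consider the run on these points whose targets are the values $\mathbb E[f^\circ\mid C]$, rounded up to the grid. With probability at least $1-\delta/2$, its output obeys $\mathbb E[f-f^\circ\mid C]\le2\eta/3$ on every heavy cell. The other cells have total mass at most $\eta/3$. ∎

The next lemma is the key step. It uses learnability to deduce a structural fact about $\mathcal F$: among risk profiles attained under many orthogonal reweightings of $\mathcal D$, at least one is nearly attainable under $\mathcal D$ itself.

**Lemma 3.4 (Orthogonal Reweighting).** Suppose $G\ge1$ and $\eta\in(0,1)$. There is an integer $K=K(G,\eta)$ such that the following holds for every $\mathcal D$ and every partition $\mathcal P$ with at most $G$ cells. Let $f_1,\dots,f_K\in\mathcal F$, and let $d_1,\dots,d_K$ be $[-1,1]$-valued functions with

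$$\mathbb E[d_k\mid\mathcal P]=0,\qquad\mathbb E[d_jd_k\mid\mathcal P]=0\quad(j\ne k).$$

Then there exist $k$ and $f\in\mathcal F$ such that, on every cell,

$$\mathbb E[f\mid\mathcal P]\le\mathbb E[(1-d_k)f_k\mid\mathcal P]+\eta.$$

*Proof.* Let $N=\lceil3/\eta\rceil$. Take the target algorithms for at most $G$ groups on the grid $\{0,1/N,\dots,1\}$, with accuracy $\eta/3$, failure probability $1/2$, and $m$ samples per group. Set

$$K=(N+1)^G\,2^{Gm+1}N^2.$$

Let $\mathcal D_1,\dots,\mathcal D_g$ be the conditional distributions on the cells. Let $\mathcal D_i^k$ have density $1-d_k\in[0,2]$ with respect to $\mathcal D_i$. It is a probability distribution, since $\mathbb E_{\mathcal D_i}d_k=0$. Round each vector $(R(f_k;\mathcal D_i^k))_{i\le g}$ up to the grid. Some set $I$ of at least $2^{Gm+1}N^2$ indices shares one rounded vector $t$.

Consider the target algorithm for $t$. Let $Q$ be the joint law of its seed and samples under the groups $\mathcal D_{1:g}$, and let $Q_k$ be this law under $\mathcal D^k_{1:g}$. Let $A_k$ be the event that its output $f$ obeys

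$$R(f;\mathcal D_i^k)\le t_i+\eta/3\quad\text{for all }i.\tag{1}$$

For $k\in I$, the function $f_k$ meets the targets, so $Q_k(A_k)\ge1/2$. Since $dQ_k/dQ\le2^{Gm}$, we get $Q(A_k)\ge2^{-Gm-1}$. Thus $\sum_{k\in I}Q(A_k)\ge N^2$, and some outcome lies in at least $N^2$ of these events. Its output is a single $f\in\mathcal F$ satisfying (1) for all $k$ in a set $I'\subseteq I$ with $|I'|\ge N^2$.

Let $\bar d$ be the average of the $d_k$ over $I'$. By orthogonality, $\mathbb E_{\mathcal D_i}\bar d^{\,2}\le1/N^2$. Averaging (1) over $I'$ and applying Cauchy–Schwarz gives

$$R(f;\mathcal D_i)=\mathbb E_{\mathcal D_i}[(1-\bar d)f]+\mathbb E_{\mathcal D_i}[\bar df]\le t_i+\eta/3+1/N.$$

For any $k\in I$ we have $t_i\le R(f_k;\mathcal D_i^k)+1/N$ for all $i$, and the result follows. ∎

*Proof of $6\Rightarrow3$ in Theorem 3.1.* Fix $\gamma,\delta$. Let $N=\lceil36/\gamma^2\rceil$, $c=1/N$ and $G_k=(N+1)^{k+1}$. Define

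$$a_0=N,\qquad a_{j+1}=a_j+K\Big(G_{a_j},\frac c{a_j+1}\Big),\qquad b=a_N.$$

**The algorithm.** For $k=0,\dots,b-1$, build a list $L_k$ by Lemma 3.3 with parameters $\big(G_k,\frac c{2(k+1)},\frac\delta b\big)$, using fresh samples and randomness. Output $\bigcup_kL_k$.

**A potential function.** Fix $\mathcal D$ and $f^*$. The following objects are used only in the analysis. Let $\mathcal P_0$ be the partition into level sets of $\lfloor Nf^*\rfloor$. Given $\mathcal P_k$, define

$$J_k(f)=\mathbb Ef+k\,\mathbb E\big(\mathbb E[f-f^*\mid\mathcal P_k]\big)_+,\qquad V_k=\inf_{f\in\mathcal F}J_k(f).$$

Let $f_k$ minimize $J_k$ over $L_k$, and obtain $\mathcal P_{k+1}$ by refining $\mathcal P_k$ by the level sets of $\lfloor Nf_k\rfloor$. Then $\mathcal P_k$ has at most $G_k$ cells. By Jensen's inequality, $J_k(f)$ is nondecreasing in $k$. Since $J_k(f^*)=\mathbb Ef^*$, we have

$$0\le V_0\le V_1\le\dots\le V_b\le1.$$

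Condition on $L_0,\dots,L_{k-1}$, which determine $\mathcal P_k$, and choose $f^\circ$ with $J_k(f^\circ)\le V_k+c/2$. Every $f$ satisfies

$$J_k(f)\le J_k(f^\circ)+(k+1)\,\mathbb E\big(\mathbb E[f-f^\circ\mid\mathcal P_k]\big)_+.$$

By Lemma 3.3 and a union bound, with probability at least $1-\delta$,

$$J_k(f_k)\le V_k+c\quad\text{for all }k<b.\tag{2}$$

Assume (2) from now on. By the pigeonhole principle, some consecutive pair $a=a_j$, $a'=a_{j+1}$ has $V_{a'}-V_a\le c$.

**Some hypothesis barely oscillates.** For $a\le k<a'$, let

$$d_k=\mathbb E[f_k\mid\mathcal P_{k+1}]-\mathbb E[f_k\mid\mathcal P_k]\in[-1,1].$$

Each $d_k$ is constant on the cells of $\mathcal P_{k+1}$ and has mean zero on the cells of $\mathcal P_k$. These functions therefore satisfy the hypotheses of Lemma 3.4 with $\mathcal P=\mathcal P_a$. The same two facts give $\mathbb E[d_kf_k\mid\mathcal P_a]=\mathbb E[d_k^2\mid\mathcal P_a]$. The lemma yields $k\in[a,a')$ and $f\in\mathcal F$ with

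$$\mathbb E[f\mid\mathcal P_a]\le\mathbb E[f_k\mid\mathcal P_a]-\mathbb E[d_k^2\mid\mathcal P_a]+\frac c{a+1}.$$

Using this in both terms of $J_a$, then monotonicity and (2), we obtain

$$V_a\le J_a(f)\le J_a(f_k)-\mathbb Ed_k^2+c\le J_k(f_k)-\mathbb Ed_k^2+c\le V_{a'}+2c-\mathbb Ed_k^2.$$

Hence $\mathbb Ed_k^2\le3c$.

**That hypothesis dominates $f^*$.** Write

$$f_k-f^*=\big(f_k-\mathbb E[f_k\mid\mathcal P_{k+1}]\big)+d_k+\mathbb E[f_k-f^*\mid\mathcal P_k]+\big(\mathbb E[f^*\mid\mathcal P_k]-f^*\big).$$

The first and last terms are at most $c$ in absolute value, by the construction of the partitions. By (2) and $k\ge N$, the positive part of the third term has mean at most $(1+c)/k\le2c$. Therefore

$$\mathbb E(f_k-f^*)_+\le4c+\sqrt{3c}\le6\sqrt c\le\gamma.\qquad∎$$

**Observation 3.5 (Scope of the Characterization).** Uniform convergence implies item 4, so under Cousins's assumption on $\ell$, all six items are equivalent to realizable PAC-learnability. His theorem also states that every empirical malfare minimizer succeeds. That statement cannot be kept for general losses, as it already fails at $g=1$ (Daniely et al., 2015). Note also that the reduction $6\Rightarrow3$ is qualitative: its bounds grow at least as fast as an iterated exponential.

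### 3.3 The Gap between PAC and FPAC Learnability

FPAC-learnability always implies PAC-learnability. We first give two cases in which the converse holds, together with an invariance property.

**Corollary 3.6 (Binary Losses, Convexity, and Rescaling).** Suppose $\ell$ takes values in $[0,1]$.

1. If $\ell$ is $\{0,1\}$-valued, then the conditions of Theorem 3.1 are equivalent to realizable PAC-learnability of $(\mathcal H,\ell)$.
2. Suppose every finite convex combination of members of $\mathcal F$ lies pointwise at or above some member of $\mathcal F$, as for a convex loss on a convex class. Then the conditions are equivalent to agnostic PAC-learnability of $(\mathcal H,\ell)$.
3. If $(\mathcal H,\ell)$ is FPAC-learnable, then so is $(\mathcal H,\phi\circ\ell)$, for every continuous nondecreasing $\phi:[0,1]\to[0,1]$.

*Proof.* For item 1, we use the subsampling idea of Hopkins et al. (2024). Let the realizable learner use $m$ samples at accuracy $\gamma$ and failure probability $\delta/2$. List its outputs on all length-$m$ subsequences of $n\ge m$ samples. Let $A=\{f^*=0\}$, so that $\mathbb E(f-f^*)_+=\mathbb E[f\mathbf 1_A]$. If $\mathcal D(A)\le\gamma$, any member of the list will do. Otherwise, for large enough $n=n(m,\gamma,\delta)$, at least $m$ samples fall in $A$ with probability at least $1-\delta/2$. The first $m$ of these are i.i.d. from the realizable distribution $\mathcal D(\cdot\mid A)$, so the list is dominating.

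For item 2, we use the standard minimax reduction (cf. Chen et al., 2017). Let $\eta=\varepsilon/4$. For each $\lambda$ in a finite $\ell_1$ $\eta$-net of the simplex, PAC-learn $\sum_i\lambda_i\mathcal D_i$ to accuracy $\eta$, with total failure probability $\delta/2$. On success, for every $f^*$ and every $\lambda$ in the simplex, some output $f$ obeys

$$\sum_i\lambda_i\big(R(f;\mathcal D_i)-R(f^*;\mathcal D_i)\big)\le2\eta.$$

By the minimax theorem, some convex combination of the outputs has risk at most $R(f^*;\mathcal D_i)+2\eta$ on every group. Estimate all group risks of the outputs to within $\eta$, and choose the combination with least estimated malfare. A member of $\mathcal F$ below it is $4\eta$-optimal.

For item 3, uniform continuity gives, for each $\eta>0$, a constant $L$ with $(\phi(a)-\phi(b))_+\le\eta+L(a-b)_+$. Dominating lists for $\ell$ thus give dominating lists for $\phi\circ\ell$. ∎

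Items 1 and 2 cover classification with infinitely many labels and bounded stochastic convex optimization. With a third loss value and no convexity, the converse fails.

**Theorem 3.7 (Strict Hierarchy in the Number of Groups).** Suppose $k\ge1$. There is a pair $(\mathcal H,\ell)$, with losses in $\{0,\frac12,1\}$, such that

1. for $g\le k$, malfare can be $\varepsilon$-$\delta$ minimized with sample complexity depending only on $(\varepsilon,\delta,k)$; and
2. for $g=k+1$, uniform weights, and any $p>\log_2(k+1)$, malfare minimization has unbounded sample complexity.

In particular, for $k=1$, the pair is agnostic-PAC-learnable but not FPAC-learnable. It fails with two groups, for every $p>1$.

*Proof.* Let the domain be $\mathbb N$. Labels are pairs $(j,b)\in\{1,\dots,k+1\}\times\{0,1\}$. A prediction is either a bit $b'$ or one of the symbols $e_1,\dots,e_{k+1}$. Set

$$\ell((j,b),e_i)=\mathbf 1[i=j],\qquad\ell((j,b),b')=\tfrac12+\tfrac12\mathbf 1[b\ne b'].$$

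(To make the label and prediction spaces coincide, take their product and ignore the unused coordinates.) Let $\mathcal H$ consist of the constants $e_i$ and all finitely supported functions $\mathbb N\to\{0,1\}$.

Each group gives probability above $1/2$ to at most one index $j$. If $g\le k$, some $e_i$ therefore has risk at most $1/2$ on every group. Every bit-valued hypothesis has risk at least $1/2$ on every group. It thus suffices to minimize empirical malfare over the $k+1$ constants.

Now let $g=k+1$, and draw a uniformly random function $b:\{1,\dots,n\}\to\{0,1\}$. Group $j$ draws $x$ uniformly from $\{1,\dots,n\}$ and labels it $(j,b(x))$. The hypothesis $b$ has malfare $1/2$, while each $e_i$ has malfare $(k+1)^{-1/p}>1/2$. Take $\varepsilon<\min\{1/8,\,(k+1)^{-1/p}-1/2\}$. A successful output must be bit-valued and agree with $b$ on at least $3n/4$ points. After $m$ samples, at least $n-m$ values of $b$ remain independent fair bits. For fixed $m$, the success probability therefore tends to zero as $n\to\infty$. ∎

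So no bounded number of groups can replace the quantifier over all $g$ in Theorem 3.1.

## 4 Characterizing the Sample Complexity of Malfare Minimization

We now quantify the cost of having many groups. Define

$$\kappa_p(g,\varepsilon)=\begin{cases}1&1\le p\le2,\\ \min\{g,\varepsilon^{-p}\}^{1-2/p}&p>2.\end{cases}$$

The *pseudodimension* of $\mathcal F$ is the VC dimension of the sets $\{(z,u):u<f(z)\}$. For binary classification with the 0-1 loss, it equals the VC dimension of $\mathcal H$.

**Theorem 4.1 (Optimal Dependence on the Number of Groups).** Suppose $p\in[1,\infty)$, integers $g,d\ge1$, and $\varepsilon,\delta\in(0,1/64)$. The following hold, with absolute implied constants.

1. Let $s=p^3\kappa_p(g,\varepsilon/2)/\varepsilon^2$. For any weights, malfare can be $\varepsilon$-$\delta$ minimized with

$$O\Big(s\ln\frac{|\mathcal F|}\delta\Big)\qquad\text{or}\qquad O\Big(s\Big(d\ln s+\ln\frac1\delta\Big)\Big)$$

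samples, if $\mathcal F$ is finite or has pseudodimension at most $d$, respectively. The learner chooses which groups to sample before seeing any data.

2. There is a class of at most $g2^d$ binary classifiers, of VC dimension at most $d$, for which every learner needs

$$\Omega\Big(\frac{\kappa_p(g,32\varepsilon)}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\Big)$$

samples under the 0-1 loss and uniform weights, even with adaptive sampling.

For fixed $p$, the worst-case sample complexity over classes of size at most $B$, where $B\ge4g^2$, is therefore

$$\Theta_p\Big(\frac{\kappa_p(g,\varepsilon)}{\varepsilon^2}\ln\frac B\delta\Big).$$

(For the lower bound, take $d=\lfloor\log_2(B/g)\rfloor$.) For VC classes, the two bounds differ by a factor $O_p(\ln\frac1\varepsilon)$. By comparison, per-group uniform convergence gives $O(g\varepsilon^{-2}\ln(gB/\delta))$.

For the upper bound, we estimate $M_p(f)^p$ without estimating the individual risks accurately. With few samples per group, the plug-in estimate of $R^p$ is biased, and averaging over groups does not remove the bias. We instead construct an unbiased estimator of $R^p$ whose sample size is random but independent of the data, so that one sample serves all hypotheses. For the lower bound, we hide a slightly better hypothesis in one of many groups.

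## 5 Conclusion

For bounded losses, FPAC-learnability is exactly realizable PAC-learnability of the tolerance loss. It lies strictly between uniform convergence and agnostic PAC-learnability. For finite $p$, sample complexity remains bounded as the number of groups grows, and the optimal rate changes behavior at $p=2$.

Two quantitative questions remain open. The first is whether the reduction from weak FPAC learning to dominating lists can be made polynomial. The second is in which regimes the logarithmic factor for VC classes in Theorem 4.1 is necessary.

## References

- M. Anthony and P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- L. Chamon and A. Ribeiro (2020). Probably approximately correct constrained learning. arXiv:2006.05487.
- R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis (2017). Robust optimization for non-convex objectives. *NeurIPS*.
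- C. Cousins (2021). An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*; arXiv:2104.14504.
- C. Cousins (2023). Revisiting fair-PAC learning and the axioms of cardinal welfare. *AISTATS*.
- C. Cousins, I. E. Kumar, and S. Venkatasubramanian (2024). To pool or not to pool: Analyzing the regularizing effects of group-fair training on shared models. *AISTATS*.
- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz (2015). Multiclass learnability and the ERM principle. *JMLR* 16.
- O. David, S. Moran, and A. Yehudayoff (2016). Supervised learning through the lens of compression. *NeurIPS*.
- M. DeGroot (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics* 30.
- N. Haghtalab, M. Jordan, and E. Zhao (2022). On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.
- M. Hopkins, D. Kane, S. Lovett, and G. Mahajan (2024). Realizable learning is all you need. *TheoretiCS*; arXiv:2111.04746.
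- K. G. Larsen, O. Montasser, and N. Zhivotovskiy (2024). Derandomizing multi-distribution learning. arXiv:2409.17567.
- S. Mannor and J. Tsitsiklis (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.
- L. Mendo (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications* 129.
- B. Peng (2024). The sample complexity of multi-distribution learning. *COLT*.
- C.-H. Rhee and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- P. Súkeník and C. Lampert (2022). Generalization in multi-objective machine learning. arXiv:2208.13499.
- Z. Zhang, W. Zhan, Y. Chen, S. Du, and J. Lee (2024). Optimal multi-distribution learning. *COLT*; arXiv:2312.05134.

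## A Deferred Proofs

All implied constants in this appendix are absolute.

### A.1 Unbiased Estimation of Powers

The following construction combines inverse binomial sampling (DeGroot, 1959), the power series used in Bernoulli factories for fractional powers (Mendo, 2019), and randomized truncation (Rhee and Glynn, 2015).

**Lemma A.1 (Power Estimators).** Suppose $X_1,X_2,\dots$ are i.i.d. Bernoulli with unknown mean $x$. In each case below there is a random budget $K$, drawn independently of the $X_t$ from a law not depending on $x$, and a function $Y$ of $(K,X_1,\dots,X_K)$ with $\mathbb EY=x^p$.

1. For $1\le p<3/2$, we may take $\mathbb EK\le2$ and $\mathbb EY^2\le2x$.
2. For $p\ge3/2$ and any integer $n\ge2$, we may take $\mathbb EK=O(pn)$ and $\mathbb EY^2\le x^p(x+A/n)^p$, where $A\ge1$ is an absolute constant. If $n=2$, then also $Y\in[0,1]$.

*Proof.* Both estimators vanish when $x=0$, so assume $x>0$.

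For item 1, let $a=p-1$. The binomial series gives $1-x^a=\sum_{j\ge1}c_j(1-x)^j$, where $c_1=a$ and $c_{j+1}=c_j(j-a)/(j+1)$. The $c_j$ are nonnegative and nonincreasing, and they sum to at most $1$. Choose $K\ge1$ with $\mathbb P(K>j)=c_j$ for $j\ge1$, so that $\mathbb EK\le2$.

Let $\sigma$ be the index of the first one. Set $Y=1$ if $\sigma=1$, $Y=-1$ if $2\le\sigma\le K$, and $Y=0$ otherwise. Then $\mathbb P(Y=1)=x$ and

$$\mathbb P(Y=-1)=\sum_{j\ge1}x(1-x)^jc_j=x-x^p.$$

Both moment claims follow.

For item 2, we first treat an exponent $r\in[3/2,5/2)$. Let $u_2=1$ and $u_t=\prod_{j=3}^t\frac j{j-r}$. Since $\ln\frac j{j-r}=\frac rj+O(j^{-2})$, we have $u_t=\Theta(t^r)$. Choose $K>n$ with $\mathbb P(K>t)=u_n/u_t$ for $t\ge n$. Then $\mathbb EK=n+\sum_{t\ge n}u_n/u_t=O(n)$.

Let $S_t=X_1+\dots+X_t$. Define $\varphi(j)=u_j/u_n$ for $j\ge3$, and $\varphi(j)=0$ otherwise. Set

$$Y=\varphi(S_n)+W,\qquad W=\frac{\mathbf 1[S_n<3\le S_K]}{u_n}.$$

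If $n=2$, then $Y\in\{0,1\}$.

**Mean.** Let $\tau$ be the index of the third one. Averaging $Y$ over $K$ gives

$$F_n=\begin{cases}u_{S_n}/u_n&\tau\le n,\\1/u_{\tau-1}&\tau>n.\end{cases}$$

For $n=2$, the binomial series yields

$$\mathbb EF_2=\sum_{j\ge0}\binom{j+2}2\frac{x^3(1-x)^j}{u_{j+2}}=x^3\sum_{j\ge0}\frac{\prod_{l=3}^{j+2}(l-r)}{j!}(1-x)^j=x^3x^{r-3}=x^r.$$

If $S_{n+1}<3$, then $F_n=F_{n+1}$. Given $S_{n+1}=j\ge3$, we have $X_{n+1}=1$ with probability $j/(n+1)$. In that case $F_n=u_{j-1}/u_n$, including when $j=3$. Otherwise $F_n=u_j/u_n$. Hence

$$\mathbb E[F_n\mid S_{n+1}=j]=\frac{u_j}{u_n}\Big(\frac{j-r}{n+1}+\frac{n+1-j}{n+1}\Big)=\frac{u_j}{u_{n+1}}.$$

Thus $\mathbb EF_n=\mathbb EF_{n+1}$, and $\mathbb EY=x^r$ for every $n$.

**Second moment.** Since $0\le W\le1/u_n$ and $\mathbb EW\le x^r$, we have $\mathbb EW^2=O(x^rn^{-r})$.

The increment $\varphi(j+1)-\varphi(j)$ is zero for $j\le1$. It is $O(j^{r-1}n^{-r})$ for $j\ge2$, because $u_3\le6$ and $u_{j+1}-u_j=ru_{j+1}/(j+1)$. Writing $\lambda=nx$ and $S=S_{n-1}$, the Efron–Stein inequality gives

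$$\operatorname{Var}\varphi(S_n)\le\lambda\,\mathbb E\big(\varphi(S+1)-\varphi(S)\big)^2=O\big(\lambda n^{-2r}\,\mathbb E[S^{2r-2}\mathbf 1_{S\ge2}]\big).$$

Note that $2r-2<3$, and that the $j$th factorial moment of $S$ is at most $\lambda^j$.

- If $\lambda\le1$, then $\mathbb E[S^3\mathbf 1_{S\ge2}]=O(\lambda^2)$. The variance is $O(\lambda^3n^{-2r})=O(x^rn^{-r})$.
- If $\lambda>1$, then $\mathbb ES^{2r-2}\le(\mathbb ES^3)^{(2r-2)/3}=O(\lambda^{2r-2})$. The variance is $O(x^{2r-1}/n)$.

Since $\operatorname{Var}Y\le2\operatorname{Var}\varphi(S_n)+2\mathbb EW^2$, there is an absolute $C\ge1$ with

$$\mathbb EY^2\le x^r\big(x^r+Cx^{r-1}/n+Cn^{-r}\big)\le x^r(x+2C/n)^r.$$

The last step uses $(x+2a)^r\ge(x+a)^r+a^r\ge x^r+ax^{r-1}+a^r$, with $a=C/n$.

Finally, write any $p\ge3/2$ as $r+k$, with $r\in[3/2,5/2)$ and $k$ a nonnegative integer. Multiply the estimator above by $k$ independent means of $n$ fresh bits each. Every such mean lies in $[0,1]$, has expectation $x$, and has second moment at most $x(x+1/n)$. The product satisfies item 2 with $A=2C$. ∎

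### A.2 Sample Complexity Upper Bounds

**Lemma A.2 (Malfare Estimation).** Suppose $p\in[1,\infty)$ and $\varepsilon\in(0,1)$. There is a random sampling plan, independent of $f$ and of the data, that draws at most $O(p^3\kappa_p(g,\varepsilon)/\varepsilon^2)$ examples $z$ and pairs each with an independent uniform $U\in[0,1]$. It comes with an estimate $\hat M(f)$, depending on $f$ only through the bits $\mathbf 1[U<f(z)]$, such that for each fixed $f$,

$$\mathbb P\big(|\hat M(f)-M_p(f)|>\varepsilon\big)\le1/10.$$

*Proof.* Write $R_i=R(f;\mathcal D_i)$, $M=M_p(f)$ and $\bar M=\max\{M,\varepsilon\}\le1$. The bits from group $i$ are Bernoulli with mean $R_i$. We first construct $\hat\mu$, with the stated sample size in expectation, such that

$$\mathbb E\hat\mu=M^p,\qquad\operatorname{Var}\hat\mu\le\varepsilon^2\bar M^{2p-2}/20.\tag{3}$$

**Case 1: $p\le2$ or $g>\varepsilon^{-p}$.** Let $q=\max\{2,p\}$, so that $\kappa_p(g,\varepsilon)/\varepsilon^2=\varepsilon^{-q}$. Draw a group $i\sim w$ and apply Lemma A.1 to it, taking $n=2$ if $p\ge3/2$. The result $Y$ has mean $M^p$.

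If $p<3/2$, then $\mathbb EY^2\le2\sum_iw_iR_i\le2M\le2\bar M^{2p-2}$. If $p\ge3/2$, then $\mathbb EY^2\le M^p\le\varepsilon^{2-q}\bar M^{2p-2}$. Averaging $\lceil40\varepsilon^{-q}\rceil$ independent copies gives (3), at expected cost $O(p\varepsilon^{-q})$.

**Case 2: $p>2$ and $g\le\varepsilon^{-p}$.** Let $\theta=\varepsilon/(10p)$ and $n_i=2+\lfloor(A/\theta)^2w_i^{2/p}\rfloor$. Apply Lemma A.1 independently to each group $i$, with parameter $n_i$, and let $\hat\mu=\sum_iw_iY_i$. This is unbiased.

Put $y_i=w_i^{1/p}R_i\le M$ and $b_i=Aw_i^{1/p}/n_i$. Since $n_i\ge\sqrt{n_i}\ge Aw_i^{1/p}/\theta$, we have $b_i\le\theta$. Also $b_iy_i\le Aw_i^{2/p}/n_i\le\theta^2$. Therefore

$$w_i^2\operatorname{Var}Y_i\le y_i^p\big((y_i+b_i)^p-y_i^p\big)\le p\,y_i^p\,b_i(y_i+b_i)^{p-1}\le2p\theta^2y_i^p(M+\theta)^{p-2}.$$

We have $\sum_iy_i^p=M^p$ and $(M+\theta)^{p-2}\le2\bar M^{p-2}$. Summing over $i$ bounds the variance by $4p\theta^2\bar M^{2p-2}$, which gives (3).

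By concavity, $\sum_iw_i^{2/p}\le g^{1-2/p}$. In this case we also have $g\le g^{1-2/p}/\varepsilon^2$. The expected cost is thus $O(p\sum_in_i)=O(p^3g^{1-2/p}/\varepsilon^2)$.

**Taking roots and truncating.** Let $\hat M=(\hat\mu_+)^{1/p}$. For $a,b\ge0$, we have $|a^p-b^p|\ge|a-b|\max\{a,b\}^{p-1}$. Hence $|\hat M-M|>\varepsilon$ implies $|\hat\mu-M^p|>\varepsilon\bar M^{p-1}$. By (3) and Chebyshev's inequality, this has probability at most $1/20$.

If the total budget exceeds $20$ times its expectation, draw nothing and output $0$. By Markov's inequality, this adds at most $1/20$ to the failure probability. ∎

*Proof of Theorem 4.1, item 1.* Call one execution of Lemma A.2 at accuracy $\varepsilon/2$ a *batch*. A batch has at most $s'=O(s)$ examples. Draw an odd number $T$ of independent batches, and output an $f$ minimizing the median of its $T$ estimates. A minimizer exists, since only finitely many bit patterns occur. It suffices to show that, with probability at least $1-\delta$, the median is within $\varepsilon/2$ of $M_p(f)$ for all $f$ simultaneously.

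For finite $\mathcal F$, Hoeffding's inequality and a union bound give this with $T=O(\ln(|\mathcal F|/\delta))$.

For pseudodimension at most $d$, consider the events $\{\hat M(f)>t\}$ and $\{\hat M(f)<t\}$ on the space of batches, over all $f\in\mathcal F$ and $t\in\mathbb R$. By Sauer's lemma, any $v\ge d$ batches admit at most $(evs'/d)^d$ bit patterns. These events therefore pick out at most $2(v+1)(evs'/d)^d$ subsets of the batches. Comparing with $2^v$ shows that their VC dimension is $O(d\ln s)$.

By the Vapnik–Chervonenkis theorem, $T=O(d\ln s+\ln\frac1\delta)$ batches estimate the probabilities of all these events to within $1/4$, with probability at least $1-\delta$. Then, for every $f$, the fraction of estimates above $M_p(f)+\varepsilon/2$ is at most $1/10+1/4<1/2$. The same holds for estimates below $M_p(f)-\varepsilon/2$, and the claim follows. ∎

### A.3 Sample Complexity Lower Bounds

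As in Zhang et al. (2024), we use a union of subclasses, one for each place where a good hypothesis might be hidden. The dependence on $\delta$ follows the change-of-measure approach of Mannor and Tsitsiklis (2004).

*Proof of Theorem 4.1, item 2.* Let $G=\min\{g,\lfloor(32\varepsilon)^{-p}\rfloor\}$. If $p\le2$ or $G<8$, then $\kappa_p(g,32\varepsilon)\le8$. In that case, make all groups identical and take the class of all labelings of $d$ points. The classical agnostic lower bound $\Omega((d+\ln\frac1\delta)/\varepsilon^2)$, valid for $\varepsilon,\delta<1/64$, gives the result (Anthony and Bartlett, 1999, Theorem 5.2). Assume from now on that $p>2$ and $G\ge8$.

**Construction.** Form $G$ *bundles* of $\lfloor g/G\rfloor$ groups each. Each bundle has total weight $\omega\in[\frac1{2G},\frac1G]$, and groups in a bundle share a distribution. The domain is $\{\bot\}\cup(\{1,\dots,G\}\times\mathbb F_2^d)$, and all labels are $0$. Bundle $i$ is supported on $\{i\}\times\mathbb F_2^d$, and leftover groups are supported on $\bot$.

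For $i\le G$ and nonzero $a\in\mathbb F_2^d$, define

$$h_{i,a}(j,x)=\mathbf 1[j=i\text{ and }\langle a,x\rangle=1],\qquad h_{i,a}(\bot)=0.$$

A shattered set must lie in one copy of $\mathbb F_2^d$, on which there are at most $2^d$ patterns. The VC dimension is thus at most $d$.

Let $\nu_{a,\rho}$ have density $1+\rho(-1)^{\langle a,x\rangle}$ with respect to the uniform distribution. If bundle $i$ has distribution $\nu_{a,\rho}$, then $h_{i,a}$ has malfare $\omega^{1/p}(1-\rho)/2$, and every other $h_{i,a'}$ has malfare $\omega^{1/p}/2$.

Set $\rho=4\varepsilon\omega^{-1/p}$, so that this gap is $2\varepsilon$. By the choice of $G$,

$$\rho\le\frac{\sqrt2}8<\frac14,\qquad\frac G{\rho^2}\ge\frac{G^{1-2/p}}{32\varepsilon^2}\ge\frac{\kappa_p(g,32\varepsilon)}{64\varepsilon^2}.$$

It remains to show that a learner using at most $m$ samples has $m=\Omega(G(d+\ln\frac1\delta)/\rho^2)$.

**Dependence on $\delta$.** Fix $a\ne0$. In instance $1$, bundle $1$ has distribution $\nu_{a,\rho}$ and all other bundles are uniform. Instance $i\ge2$ differs only in that bundle $i$ has distribution $\nu_{a,2\rho}$. The learner outputs $h_{1,a}$ with probability at least $1-\delta$ in instance $1$, and at most $\delta$ in instance $i$.

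Let $N_i$ count the samples from bundle $i$. By the chain rule, the KL divergence between the learner's transcripts in instances $1$ and $i$ is

$$-\tfrac12\ln(1-4\rho^2)\,\mathbb E_1N_i\le4\rho^2\,\mathbb E_1N_i.$$

The Bretagnolle–Huber inequality, $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, then gives $4\rho^2\,\mathbb E_1N_i\ge\ln\frac1{4\delta}$. Summing over $i\ge2$ yields $m=\Omega(G\ln(1/\delta)/\rho^2)$. This also completes the proof when $d<4$.

**Dependence on $d$.** Let $d\ge4$ and $n_0=\lfloor d/(4\rho^2)\rfloor$. Suppose, for contradiction, that $m\le Gn_0/8$. Let $E_i$ be the event that the learner either requests more than $n_0$ samples from bundle $i$ or outputs some $h_{i,a}$. Let $P_0$ be the law under which all bundles are uniform. At most $G/8+1\le G/4$ of these events occur together, so some $i$ has $P_0(E_i)\le1/4$.

Let $P_i$ be the law obtained by drawing a uniform nonzero $a$ and giving bundle $i$ the distribution $\nu_{a,\rho}$. Correctness requires $P_i(E_i)\ge1-\delta$.

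The event $E_i$ is determined by the learner's seed, the samples from outside bundle $i$, and the first $n_0$ samples from bundle $i$. By orthogonality of parities, the $\chi^2$ divergence of $P_i$ from $P_0$ on these variables is

$$\frac{(1+\rho^2)^{n_0}-1}{2^d-1}\le\frac{e^{d/4}}{2^d-1}\le\frac14.$$

Their total variation distance is therefore at most $1/4$, so $P_i(E_i)\le1/2$, a contradiction. Hence $m>Gn_0/8=\Omega(Gd/\rho^2)$. ∎
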